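\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\mat}[1]{\boldsymbol{#1}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\mm}{\mathfrak{m}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Hom}{Hom}
\DeclareMathOperator{\End}{End}
\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator{\Tor}{Tor}
\DeclareMathOperator{\Com}{Com}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Equivalences for Matrix Polynomials of Arbitrary Block Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
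\maketitle

\begin{abstract}
A linearization is normally given as a formula: a matrix whose entries are polynomials in $z$ and in symbolic square blocks, meant to be correct for every block size and every value of the blocks. We ask whether such a claim can be decided, and whether a true claim is always witnessed by formulas for the unimodular cofactors. For formulas with algebraic coefficients, we show that deciding unimodular equivalence at every block size is Turing equivalent to the Skolem problem on zeros of linear recurrences. It is therefore decidable if the recently announced solution of that problem is correct. The block size of the smallest counterexample is not bounded in terms of the dimensions and degrees of the formulas. Over any algebraically closed field, we show that equivalence at every block size implies the existence of universal cofactors, after bordering by an identity, provided that the target can be made independent of $z$ by an invertible polynomial change of the blocks. This covers the general matrix polynomial in any basis. For that target and formulas affine in the blocks, a short deflation constructs the cofactors without bordering. An example shows that the hypothesis on the target cannot be omitted.
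\end{abstract}

{\small\noindent\textbf{\textit{2020 Mathematics Subject Classification---}}15A22, 15A54, 16S10, 11B37, 68W30}

\section{Introduction}

Let $\FF$ be a field and let $\mat P(z)=\sum_{k=0}^{\ell}\mat A_k\phi_k(z)$ be an $n\times n$ matrix polynomial of grade $\ell$ (degree at most $\ell$), written in some basis $\phi_0,\dots,\phi_\ell$. Its eigenvalues are usually computed from a pencil $\mat L(z)$ assembled from the blocks $\mat A_k$. To justify this, one exhibits unimodular \emph{cofactors} with
\[
\mat E(z)\mat L(z)\mat F(z)=\diag(\mat P(z),\mat I_n,\dots,\mat I_n).
\]
The recipe for $\mat L$ does not depend on $n$, so its correctness is a statement about infinitely many block sizes. Such statements have been proved one family at a time; see for instance \cite{ACL,DDM,DLPV}.

Corless, Rafiee Sevyeri and Saunders \cite{CRS} proposed to discover the cofactors by computer, from the Hermite form of a small scalar example. For the Bernstein and Lagrange bases this produced cofactors that need certain values of $\mat P$ to be nonsingular, and separate arguments were required to remove the restriction. They point out that computer algebra systems do not seem able to work directly with blocks of arbitrary size. Two questions underlie their work. Can an algorithm decide whether two block formulas are equivalent for all block sizes? If they are, must there be formulas for the cofactors that are valid without exceptions?

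We answer both. For formulas with algebraic coefficients, the first problem is Turing equivalent to the Skolem problem (Theorem~\ref{thm:skolem}). The answer to the second is no in general. It is yes, after bordering by an identity, for a class of targets that includes $\mat P(z)$ above (Theorem~\ref{thm:universal}). For this target and formulas affine in the blocks, the cofactors can be constructed with scalar Hermite forms alone (Theorem~\ref{thm:deflate}).

\section{Definitions and Notation}

The field $\FF$ is algebraically closed unless we say otherwise. Let $\cA=\FF\langle x_1,\dots,x_g\rangle$ be the free algebra, $\mm$ the ideal generated by the $x_j$, and $R=\cA[z]$, where $z$ commutes with everything. Put $K=\FF(z)$.

A \emph{template} is a matrix $\mat A$ over $R$. Substituting a tuple $X=(X_1,\dots,X_g)$ of $n\times n$ matrices over $\FF$ for the $x_j$, and $\mat I_n$ for $1$, gives a matrix polynomial $\mat A(X;z)$. Two templates of the same dimensions are \emph{equivalent at every block size} if $\mat A(X;z)$ and $\mat B(X;z)$ are unimodularly equivalent for all $n$ and all $X$. Thus a template $\mat L$ of grade $1$ always linearizes $\mat P$ exactly when it is equivalent to $\diag(\mat P,\mat I)$ at every block size. \emph{Universal cofactors} are matrices $\mat E,\mat F$, invertible over $R$, with $\mat E\mat A\mat F=\mat B$.

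The \emph{Skolem problem} asks whether a given integer linear recurrence sequence has a zero term. Two problems are \emph{Turing equivalent} if each can be decided by an algorithm that calls an oracle for the other.

\begin{theorem}\label{thm:skolem}
Let $\FF=\overline{\QQ}$. The problem of deciding whether two templates are equivalent at every block size is Turing equivalent to the Skolem problem. The Skolem problem already reduces to the case of two pencils $z\mat I-\mat Z(x)$ in a single block $x$, where $\mat Z$ has rational coefficients and degree at most two.
\end{theorem}

For fixed $n$, equivalence for all $X$ is a first-order statement about the field. So it makes no difference if the blocks are allowed to be complex. Strong linearization can be tested by applying the algorithm a second time, to the reversals.

The Skolem problem was open for many decades; see \cite{LOW}. Proofs of its decidability were announced in December 2026 \cite{Sk1,Sk2}. We have not checked them and do not use them. If either is correct, then by Theorem~\ref{thm:skolem} equivalence at every block size is decidable.

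Call a template $\mat P$ \emph{untwisted} if $\mat P=\sigma(\mat\Phi)$, where $\mat\Phi$ is a matrix over $\cA$ and $\sigma$ is an $\FF[z]$-algebra automorphism of $R$, applied entrywise. The general matrix polynomial $\sum_jx_j\phi_j(z)$ is untwisted whenever the $\phi_j$ have no common zero. Indeed, the row $(\phi_j)$ can be completed to a unimodular matrix, which defines a linear $\sigma$ taking $x_1$ to this sum. The same applies to several such polynomials in disjoint sets of blocks. Hence any array of sums and products of independent general matrix polynomials is untwisted, even if it is rectangular or singular.

\begin{theorem}\label{thm:universal}
Let $\mat L$ and $\mat P$ be $p\times q$ templates over an algebraically closed field $\FF$, with $\mat P$ untwisted. The following are equivalent.
\begin{enumerate}
\item[(a)] $\rank\mat L(X;c)=\rank\mat P(X;c)$ for all $n$, all $X$ and all $c\in\FF$.
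\item[(b)] $\mat L$ and $\mat P$ are equivalent at every block size.
\item[(c)] $\mat E\diag(\mat L,\mat I_q)\mat F=\diag(\mat P,\mat I_q)$ for some $\mat E,\mat F$ invertible over $R$.
\end{enumerate}
\end{theorem}

Some bordering is needed in general. The polynomials $1+x_1x_2$ and $1+x_2x_1$ always have equal rank, but the only units of $R$ are constants.

The closest earlier work concerns matrices without $z$. Derksen, Klep, Makam and Vol\v{c}i\v{c} \cite{DKMV} showed that ranks of linear matrices separate tuples up to simultaneous similarity. Shamovich and Vol\v{c}i\v{c} \cite{SV} showed that noncommutative polynomials have equal ranks everywhere exactly when they are stably associated, that is, equivalent after bordering. They also showed that such polynomials are similar everywhere only when they are equal. Theorem~\ref{thm:skolem} shows how different similarity becomes for matrices of polynomials. The new difficulty caused by $z$ is that Jordan chains of every length must be compared. On the side of linearizations, De Ter\'an and Hernando \cite{DH} determined the Smith form of general scalar companion pencils. The paper \cite{DMQV} treats known linearizations as system matrices with a unimodular state matrix, and Theorem~\ref{thm:deflate} is a converse to that observation.

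Besides standard commutative algebra and its algorithms, we use four results.
\begin{itemize}
\item Submodules of free modules over a free algebra are free \cite{Cohn}.
\item \emph{Auslander's theorem} \cite{Aus}. Finite-dimensional modules $M,N$ over a finite-dimensional algebra are isomorphic if $\dim\Hom(M,Y)=\dim\Hom(N,Y)$ for all finite-dimensional $Y$.
\item \emph{The Skolem--Mahler--Lech theorem} \cite{EPSW}. In characteristic zero, a nonzero exponential polynomial $\sum_ip_i(k)\alpha_i^k$ has finitely many integer zeros if it is \emph{nondegenerate}, meaning that no $\alpha_i/\alpha_j$ with $i\ne j$ is a root of unity. A recurrence over $\overline{\QQ}$ splits effectively, after finitely many terms, into zero and nondegenerate subsequences along residue classes. Multiplying conjugates reduces the Skolem problem over $\overline{\QQ}$ to the integer case.
\item \emph{The Ax--Kochen--Ershov theorem} \cite{AK,vdD}. The algebraic power series form an elementary subring of $\overline{\QQ}[[z]]$. First-order sentences about $\overline{\QQ}[[z]]$ with algebraic power series as parameters are decidable.
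\end{itemize}

The \emph{module} of a $p\times q$ template is the left module $M(\mat A)=R^{1\times q}/R^{1\times p}\mat A$. The \emph{fibre} of an $R$-module $M$ at $c$ is the $\cA$-module $M|_c=M/(z-c)M$. A tuple $X$ makes $Y=\FF^n$ into an $\cA$-module, and
\begin{equation}\label{eq:kernel}
\ker\mat A(X;c)=\Hom_{\cA}(M(\mat A)|_c,Y).
\end{equation}

\section{Modules over the Free Algebra}

We first treat matrices without $z$. The normal forms below are essentially due to Cohn \cite[Section 5.8]{Cohn} and Lewin \cite{Lewin}, and Proposition~\ref{prop:null} is a version of the rank theorem of \cite{SV}. We give proofs because we need rectangular and singular matrices, and because the construction itself is used later.

\subsection{The core of a presentation}

In this subsection the field is arbitrary. A \emph{presentation} $V$ consists of finite-dimensional spaces $V_0,V_1$ and linear maps $b_0,\dots,b_g\colon V_0\to V_1$. Its module $M(V)$ is the quotient of $\cA\otimes V_1$ by the submodule generated by the relations
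\[
\rho(u)=1\otimes b_0u+\sum_{j=1}^g x_j\otimes b_ju\qquad(u\in V_0).
\]
This is the module of a matrix that is affine in the blocks. Every finitely presented module has this form, because degrees can be lowered by adjoining generators $e'$ with relations $e'-x_je$ (Higman's trick). The same holds for $R$-modules, with $V_0,V_1$ free over $\FF[z]$. A morphism of presentations is a pair of linear maps commuting with all $b_j$.

Write $b_+=(b_1,\dots,b_g)\colon V_0\to V_1^g$, and identify $V_1^g$ with $\bigoplus_jx_j\otimes V_1$. Call $V$ \emph{reduced} if $b_+$ is injective and $V_1=\sum_{j\ge1}b_jV_0$.

\begin{lemma}\label{lem:normal}
(a) If $b_+$ is injective and $H$ is a complement of its image, then $M(V)=V_1\oplus(\cA\otimes H)$ as a vector space, and $\cA\otimes H$ is a free submodule.

(b) If $V$ and $W$ are reduced, then $\Hom(M(V),\cA)=0$, and every homomorphism $M(V)\to M(W)$ is induced by a unique morphism $V\to W$.
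\end{lemma}

\begin{proof}
The leading parts of the $\rho(u)$ complement $H$ in degree one. Induction on degree gives
\[
\cA\otimes V_1=V_1\oplus(\cA\otimes\rho(V_0))\oplus(\cA\otimes H),
\]
which proves (a).

For (b), decompose $M(W)$ as in (a). Let $\psi\colon V_1\to\cA\otimes H$ be the second component of a homomorphism. Suppose $\psi\ne0$, and let $\psi_d$ be its part of highest degree in $\cA$. The terms of degree $d+1$ in the image of $\rho(u)$ give $\sum_jx_j\psi_d(b_ju)=0$. So $\psi_db_j=0$ for all $j\ge1$, whence $\psi_d=0$, a contradiction. The same argument gives $\Hom(M(V),\cA)=0$. Thus $V_1$ maps into $W_1$. Each $\rho(u)$ then maps to a relation of $W$ of degree at most one, which is $\rho(u')$ for a unique $u'\in W_0$.
\end{proof}

Call a subspace $U\subseteq V_1$ \emph{closed} if $b_+u\in U^g$ implies $b_0u\in U$. Intersections of closed subspaces are closed. Define two subpresentations $T$ and $J$ of $V$ as follows.
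\begin{itemize}
\item $T_1$ is the least closed subspace, and $T_0=b_+^{-1}(T_1^g)$.
\item $J_0$ is the largest subspace of $V_0$ with $b_0J_0\subseteq\sum_{j\ge1}b_jJ_0$, and $J_1$ is this sum.
\end{itemize}
Both are found by finitely many steps of linear algebra. The annihilator of $J_0$ is the least closed subspace for the transposed presentation. Put
\[
V^\circ=J/(J\cap T),\qquad r(V)=\dim V_1/J_1-\dim V_0/J_0 .
\]
We call $V^\circ$ the \emph{core} of $V$.

\begin{lemma}\label{lem:core}
The space $T_1$ is the kernel of $V_1\to M(V)$. The core is reduced, and $M(V)\cong M(V^\circ)\oplus\cA^{r(V)}$. Moreover, $M(V)\cong M(W)$ if and only if $V^\circ\cong W^\circ$ and $r(V)=r(W)$.
\end{lemma}

\begin{proof}
The kernel is closed, so it contains $T_1$, and therefore $M(V)=M(V/T)$. On $V/T$ the map $b_+$ is injective, so the kernel equals $T_1$ by Lemma~\ref{lem:normal}(a).

Suppose a nonzero functional $\lambda$ kills $\sum_{j\ge1}b_jV_0$. Then $V'=(\ker\lambda b_0,\ker\lambda)$ is a subpresentation containing $J$. If $\lambda b_0=0$, then $V$ has one more generator than $V'$ and the same relations, so $M(V)=M(V')\oplus\cA$. Otherwise $V$ has one more generator and one more relation, and that relation expresses the generator in terms of $V_1'$. Then $M(V)=M(V')$. Repeating this step ends at $J$, so $M(V)=M(J)\oplus\cA^{r(V)}$.

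In particular $M(J)$ embeds in $M(V)$. By the first paragraph, the subpresentation ``$T$'' of $J$ is then $J\cap T$. Hence $M(J)=M(V^\circ)$ and $V^\circ$ is reduced. Finally, $M(V^\circ)$ is the intersection of the kernels of all homomorphisms $M(V)\to\cA$. The last assertion follows from Lemma~\ref{lem:normal}(b).
\end{proof}

\subsection{Ranks determine the module}

An ideal is \emph{cofinite} if it is two-sided and of finite codimension. A finitely presented module $N$ has the form in Lemma~\ref{lem:normal}(a). Its submodules $\mm^d\otimes H$ have finite codimension and zero intersection. Taking the annihilators of the quotients, we obtain \emph{residual finiteness}: each finite-dimensional subspace of $N$ embeds in $N/IN$ for some cofinite $I$. The same holds for right modules.

\begin{proposition}\label{prop:null}
Let $M,N$ be finitely presented $\cA$-modules with $\dim\Hom(M,Y)=\dim\Hom(N,Y)$ for every finite-dimensional module $Y$. Then $M\cong N$.
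\end{proposition}

\begin{proof}
By Auslander's theorem, $M/IM\cong N/IN$ for every cofinite $I$. We claim that for any two finitely presented modules with this property, and any cofinite $I$, some homomorphism $M\to N$ is an isomorphism modulo $I$.

Choose a free submodule $N'\subseteq IN$ of finite codimension in $N$. It is finitely generated, say $N'\cong\cA^s$. Since $M$ has a finite free resolution of length one, $\Ext^1(M,Y)=\Theta\otimes_{\cA}Y$ for a finitely presented right module $\Theta$. The connecting map
\[
\Hom(M,N/N')\to\Ext^1(M,N')=\Theta^s
\]
has finite-dimensional image. For some cofinite $I'$, this image embeds in $(\Theta/\Theta I')^s=\Ext^1(M,N'/I'N')$. Consequently a homomorphism $M\to N/N'$ that lifts to $N/I'N'$ also lifts to $N$. Now take a cofinite $I''\subseteq I$ with $I''N\subseteq I'N'$, and an isomorphism $M/I''M\to N/I''N$. It induces a map $M\to N/N'$ that lifts to $N$, and the lift is an isomorphism modulo $I$. This proves the claim.

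Write $M=M(V)\oplus\cA^r$ and $N=M(W)\oplus\cA^{r'}$ with $V,W$ reduced and, say, $r\ge r'$. By Krull--Schmidt cancellation, $M(V)\oplus\cA^{r-r'}$ and $M(W)$ are isomorphic modulo every cofinite ideal. By the claim, some homomorphism from the second to the first is surjective modulo $\mm$. Since $\Hom(M(W),\cA)=0$, this forces $r=r'$.

Finally choose $I$ so that $V_1$ embeds in $M(V)/IM(V)$. The claim and Lemma~\ref{lem:normal}(b) give a morphism $V\to W$ that is injective on $V_1$. It is injective on $V_0$ too, since $b_+$ is. By symmetry the dimensions agree, so $V\cong W$.
\end{proof}

\begin{lemma}\label{lem:generic}
Let $M,N$ be finitely presented $R$-modules with $M|_c\cong N|_c$ for infinitely many $c$. Then there are homomorphisms $\alpha\colon N\to M$ and $\beta\colon M\to N$, and a nonzero $f\in\FF[z]$, such that $\alpha\beta$ and $\beta\alpha$ are multiplication by $f$.
\end{lemma}

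\begin{proof}
Take presentations over $\FF[z]$. Over $K$, their cores, the numbers $r$, and a basis for the morphisms between the cores are found by finitely many steps of linear algebra. These steps commute with setting $z=c$ for all but finitely many $c$. Choose such a $c$ with $M|_c\cong N|_c$. By Lemma~\ref{lem:core} the numbers $r$ agree, and some $\FF$-linear combination of the basis is invertible at $c$, hence over $K$. So $M\otimes K\cong N\otimes K$. The modules are finitely presented, so we may clear denominators.
\end{proof}

\section{Universal Cofactors}

\subsection{Explicit cofactors by deflation}

We start with the Bernstein pencil of grade $2$, for $\mat P=y_2z^2+2y_1z(1-z)+y_0(1-z)^2$, with $2\neq0$ in $\FF$. Its second row contains no blocks. Reducing that row alone to Hermite form gives
\[
\begin{bmatrix}\frac12y_2z+y_1(1-z)&y_0(1-z)\\ z-1&2z\end{bmatrix}
\begin{bmatrix}2z&-1\\1-z&\frac12\end{bmatrix}
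=\begin{bmatrix}\mat P&*\\0&1\end{bmatrix}.
\]
The multiplier has determinant $1$, and no block has been inverted. The next theorem says that a step of this kind is always available.

\begin{theorem}\label{thm:deflate}
Let $\mat P=\sum_jx_j\phi_j(z)$, where the $\phi_j\in\FF[z]$ have no common zero. Let $\mat L=\mat B_0+\sum_j\mat B_jx_j$ with all $\mat B_j\in\FF[z]^{N\times N}$. Suppose that $\mat L(X;c)$ and $\mat P(X;c)$ have equal nullity for all $n$, $X$ and $c$. Then there are unimodular $\mat U,\mat W\in\FF[z]^{N\times N}$ with
\begin{equation}\label{eq:triangular}
\mat U\mat L\mat W=\begin{bmatrix}\mat T_1&\mat a&\mat C\\0&\mat P&\mat b\\0&0&\mat T_2\end{bmatrix},
\end{equation}
where $\mat T_1,\mat T_2$ are unit upper triangular and possibly empty. Consequently $\mat L$ and $\diag(\mat P,\mat I_{N-1})$ have universal cofactors.
\end{theorem}

\begin{proof}
For each $c$ there is a scalar tuple $X$ with $\mat P(X;c)\neq0$, and then $\mat L(X;c)$ is nonsingular.

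Suppose $\mat B_1,\dots,\mat B_g$ have a common right null vector $v$ over $K$. Scale $v$ to be polynomial and nowhere zero. Then $\mat Lv=\mat B_0v$, and this vector is nowhere zero by the first sentence. Complete $v$ and $\mat B_0v$ to unimodular matrices $\mat W$ and $\mat U^{-1}$. This gives
\[
\mat U\mat L\mat W=\begin{bmatrix}1&*\\0&\mat L'\end{bmatrix}.
\]
Here $\mat L'$ satisfies the same hypothesis, and it is not empty because $\mat P(0;c)=0$. We continue by induction. A common left null vector splits off a $1$ in the last position in the same way.

If there is no common null vector on either side, then $\mat L$ is a reduced presentation over $K$. So is $\mat P$. By \eqref{eq:kernel}, Proposition~\ref{prop:null} and Lemma~\ref{lem:generic}, their modules are isomorphic over $K$. Lemma~\ref{lem:normal}(b) now gives $N=1$ and $\mat L=f\mat P$ with $f\in K$. Since the $\phi_j$ have no common zero, $f$ is a polynomial. It has no zeros by the first sentence, so it is a constant, which we absorb in $\mat U$.

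The inverses of $\mat T_1,\mat T_2$ are finite Neumann series. Put
\[
\mat E=\begin{bmatrix}\mat T_1^{-1}&0&-\mat T_1^{-1}\mat C\mat T_2^{-1}\\0&1&-\mat b\mat T_2^{-1}\\0&0&\mat T_2^{-1}\end{bmatrix}\mat U,\qquad
\mat F=\mat W\begin{bmatrix}\mat I&-\mat T_1^{-1}\mat a&0\\0&1&0\\0&0&\mat I\end{bmatrix}.
\]
Then $\mat E\mat L\mat F=\diag(\mat I,\mat P,\mat I)$, and a permutation finishes the proof.
\end{proof}

The proof is also a decision procedure for this case. If the deflation reaches \eqref{eq:triangular}, it has produced cofactors. If it fails, then $\mat L$ is not equivalent to $\diag(\mat P,\mat I_{N-1})$ at every block size.

\subsection{Untwisted targets}

The general case rests on a passage from local to global information. Step~3 below is Seshadri's argument \cite{Sesh}, which Bass \cite{Bass} adapted to free algebras.

\begin{proposition}\label{prop:const}
Let $M_0$ be a finitely presented $\cA$-module. Let $N$ be a finitely presented $R$-module with $N|_c\cong M_0$ for every $c\in\FF$. Then $N\cong M_0[z]$.
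\end{proposition}

\begin{proof}
Take $\alpha,\beta,f$ from Lemma~\ref{lem:generic}, with $M=M_0[z]$. Torsion will mean torsion over $\FF[z]$. We use twice the fact that a finitely generated $\FF[z]$-module whose fibres all have the same dimension is free.

\emph{Step 1: $N$ is torsion-free.} Its torsion submodule $N_t$ is $\ker\alpha$, so $fN_t=0$. Since $N/N_t$ is torsion-free, $N_t|_c$ embeds in $N|_c$. Let $Y$ be a finite-dimensional $\cA$-module. The $\FF[z]$-module $\Hom_R(N,Y[z])$ is finitely generated and free. Tensoring with $K$ shows that its rank is $\dim\Hom(M_0,Y)$. Its fibre at $c$ embeds in $\Hom(N|_c,Y)$, which has that same dimension. So every homomorphism $N|_c\to Y$ lifts to $N\to Y[z]$, and therefore kills $N_t|_c$. By residual finiteness, $N_t|_c=0$ for all $c$. Hence $N_t=fN_t=0$.

\emph{Step 2: reduction to free fibres.} Write $M_0=M_1\oplus\cA^r$, where $M_1$ has a reduced presentation. By Lemma~\ref{lem:normal}(b), the algebra $\Lambda=\End(M_1)=\Hom(M_1,M_0)$ is finite-dimensional. Let $H=\Hom_R(M_1[z],N)$, a right $\Lambda[z]$-module. Composition with $\alpha$ embeds $H$ in $\Lambda[z]$, with image containing $f\Lambda[z]$. So $H$ is free of rank $\dim\Lambda$ over $\FF[z]$. Since $N$ is torsion-free, $H|_c$ embeds in $\Hom(M_1,N|_c)\cong\Lambda$. By dimension the two are equal.

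The ring $(\Lambda/\rad\Lambda)[z]$ is a product of matrix rings over $\FF[z]$. Its module $H/H\rad\Lambda$ has all fibres free of rank one. By Morita equivalence and the fact above, this module is free of rank one. Lift a generator to $h\in H$. Since $\rad\Lambda$ is nilpotent, $h$ generates $H$. Thus $h|_c$ generates $\Hom(M_1,N|_c)$ over $\Lambda$, so it is injective with cokernel $\cA^r$. As this holds for every $c$, the map $h$ is injective. Its cokernel $N'$ is finitely presented, with all fibres $\cA^r$. It remains to prove that $N'\cong R^r$.

\emph{Step 3: free fibres.} By Step~1, $N'$ is torsion-free. By Lemma~\ref{lem:generic}, there is an injection $\gamma\colon R^r\to N'$ whose cokernel is killed by a nonzero polynomial. The $\FF[z]$-module $N'/\mm N'$ has fibres of dimension $r$, so it is free. Hence $\gamma$ modulo $\mm$ has a nonzero determinant in $\FF[z]$. Choose $\gamma$ to minimize the degree of this determinant.

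Suppose $\gamma$ is not onto. Its cokernel then has a nonzero element killed by some $z-c$, so $\gamma|_c\colon\cA^r\to N'|_c$ has a nonzero kernel. The image of $\gamma|_c$ is free, so this kernel is a free summand with a free complement. After a change of basis over $\cA$, we have $\gamma(e_1)=(z-c)y$ for some $y\in N'$. Sending $e_1$ to $y$ instead gives an injection of the same kind whose determinant has smaller degree. This is a contradiction.
\end{proof}

In particular we recover Bass's theorem that a finitely generated projective $R$-module $Z$ is free. Indeed, its fibres are free, and their rank is that of the free $\FF[z]$-module $Z/\mm Z$.

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
Substituting $X$ in (c) and comparing Smith forms gives (b), and (b) implies (a).

Assume (a). For each $c$, the automorphism $\sigma$ induces an automorphism of $\cA$, which permutes the tuples $X$ of each size. So we may apply $\sigma^{-1}$ and suppose that $\mat P=\mat\Phi$ does not contain $z$. By \eqref{eq:kernel} and Proposition~\ref{prop:null}, every fibre of $M(\mat L)$ is isomorphic to the $\cA$-module presented by $\mat\Phi$. By Proposition~\ref{prop:const}, $M(\mat L)\cong M(\mat P)$. Call this module $M$.

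We finish with Fitting's argument. Let $\pi,\pi'\colon R^q\to M$ be the surjections given by $\mat L$ and $\mat P$. Each factors through the other. So the maps $(\pi,0)$, $(\pi,\pi')$ and $(0,\pi')$ from $R^{2q}$ to $M$ differ by block triangular automorphisms. Comparing kernels and permuting, we find an invertible $\mat F$ such that $\diag(\mat L,\mat I_q)\mat F$ and $\diag(\mat P,\mat I_q)$ have the same row module $Z$. This module is free, because the row module of $\mat\Phi$ over $\cA$ is free. The two matrices therefore define split surjections $R^{p+q}\to Z$. Their kernels are projective, hence free of the same rank. So the surjections differ by an automorphism $\mat E$ of $R^{p+q}$.
\end{proof}

\subsection{A linearization without universal cofactors}

Let $\FF=\mathbb C$ and $g=1$, and put
\[
\mat L=\begin{bmatrix}z-x&1+x\\0&z-x^2\end{bmatrix},\qquad \mat P=(z-x)(z-x^2).
\]
Any matrix $X$ is similar to a direct sum of two parts, with $\mat I+X$ invertible on one and $X^2-X$ invertible on the other. On the first part, the upper right block is an invertible pivot, and elimination gives $\diag(\mat P,\mat I)$. On the second part, a row and a column operation add any multiple of $X^2-X$ to that block, so it can be made the identity. Thus $\mat L$ linearizes $\mat P$ at every block size.

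The module $M(\mat L)$ is free over $\FF[x]$ on $e_1,e_2$, with $ze_1=xe_1-(1+x)e_2$ and $ze_2=x^2e_2$. Universal cofactors, with any bordering, would make it isomorphic to $R/R\mat P$. It would then have a basis $v,zv$ over $\FF[x]$. For $v=ae_1+be_2$ the determinant of this pair is
\[
a\bigl((x^2-x)b-(1+x)a\bigr),
\]
which must be a nonzero constant. Then $a$ is a nonzero constant, and evaluation at $x=0$ and $x=1$ gives $a^2=2a^2$. So there are no universal cofactors. The obstruction is a nontrivial line bundle on the curve $\mat P=0$.

\section{Deciding Equivalence}

Now $\FF=\overline{\QQ}$, and an oracle for the Skolem problem is available. We give the algorithm required by Theorem~\ref{thm:skolem}. It turns the question into identities between dimensions of modules over a \emph{commutative} ring, and then evaluates these dimensions for all lengths of Jordan chains at once.

\subsection{Reduction to one eigenvalue}

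Let $\mat A,\mat B$ be $p\times q$ templates with modules $M,N$.

\begin{lemma}\label{lem:criterion}
The templates are equivalent at every block size if and only if $M/(z-c)^kM$ and $N/(z-c)^kN$ are isomorphic as $\cA$-modules for all $c\in\FF$ and all $k\ge1$.
\end{lemma}

\begin{proof}
Put $O_k=\FF[z]/(z-c)^k$. Let $e_1,\dots,e_{qn}$ be the orders at $c$ of the Smith invariants of $\mat A(X;z)$, with $\infty$ for those that are zero or missing. The kernel of $\mat A(X;z)$ on $O_k^{qn}$ has dimension $\sum_i\min(k,e_i)$. These numbers, for all $c$ and $k$, determine the Smith form and are determined by it. Let $Y$ be the module given by $X$. Since $Y\otimes O_k\cong\Hom_{\FF}(O_k,Y)$, the kernel is
\[
\Hom_R(M,Y\otimes O_k)\cong\Hom_{\cA}(M/(z-c)^kM,Y).
\]
Apply Proposition~\ref{prop:null}.
\end{proof}

Run two searches in parallel. One looks for a tuple $X$ that gives different Smith forms. The other looks for $\alpha,\beta,f$ as in Lemma~\ref{lem:generic}, which are certified by finitely many matrix identities over $R$. By Lemmas~\ref{lem:criterion} and~\ref{lem:generic}, at least one search succeeds. If the first does, we are finished. If the second does, the condition of Lemma~\ref{lem:criterion} holds wherever $f(c)\ne0$.

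It remains to treat each root of $f$, which we translate to $c=0$. Take presentations $V,W$ of $M,N$ over $\FF[z]$, and regard $V(k)=V/z^kV$ as a presentation over $\FF$. By Lemma~\ref{lem:core}, we must decide whether
\begin{equation}\label{eq:goal}
V(k)^\circ\cong W(k)^\circ\quad\text{and}\quad r(V(k))=r(W(k))
\end{equation}
for all $k\ge1$. From now on $O_k=\FF[z]/(z^k)$.

\subsection{The cores for all $k$ at once}

The number of steps needed to compute $V(k)^\circ$ can grow with $k$, as it does for the template $1+zx$. Nevertheless the result has a description that is independent of $k$.

\begin{lemma}\label{lem:uniform}
Let $V$ be a presentation over $\FF[z]$, and let $T_1(k)$ be the least closed subspace for $V(k)$. One can compute $k_0$, a matrix $\mat D$ of algebraic power series, and a polynomial matrix $\mat G$, such that
\[
T_1(k)=\im\mat D+\ker\mat G\qquad(k\ge k_0).
\]
Here both matrices act on vectors over $O_k$.
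\end{lemma}

\begin{proof}
Extend scalars to $\FF[[z]]$, and define closed submodules of $V_1$ as before. Let $\Gamma_k\subseteq V_1$ be the preimage of $T_1(k)$. By Lemma~\ref{lem:core}, it is the kernel of $V_1\to M/z^kM$. So it is the least closed submodule containing $z^kV_1$, and
\[
z\Gamma_k\subseteq\Gamma_{k+1}\subseteq\Gamma_k.
\]
The intersection $D=\bigcap_k\Gamma_k$ is closed. We claim that $\Gamma_{k+1}=D+z\Gamma_k$ for large $k$. It suffices to show that the right side is closed.

Pass to $\bar V_1=V_1/D$ and $\bar V_0=V_0/b_+^{-1}(D^g)$. All the $b_j$ descend, and $b_+$ becomes injective. By the Artin--Rees lemma, there is an $a$ such that
\[
b_+u\in z^{e+a}\bar V_1^g\ \Longrightarrow\ u\in z^e\bar V_0\qquad(e\ge0).
\]
Fix $e$ so that $z^e\bar V_1$ is torsion-free. The images $\bar\Gamma_k$ decrease and have zero intersection. By Chevalley's lemma for complete local rings, $\bar\Gamma_k\subseteq z^{e+a}\bar V_1$ for all large $k$.

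For such $k$, suppose $b_+u=zy$ with $y\in\bar\Gamma_k^g$. Then $u=zu'$ with $u'\in z^e\bar V_0$. The element $b_+u'-y$ lies in $z^e\bar V_1^g$ and is killed by $z$, so it is zero. Since $\bar\Gamma_k$ is closed, $b_0u'\in\bar\Gamma_k$. Hence $b_0u\in z\bar\Gamma_k$, which proves the claim. Thus, for some $k_0$,
\begin{equation}\label{eq:gamma}
\Gamma_k=D+z^{k-k_0}\Gamma_{k_0}\qquad(k\ge k_0).
\end{equation}

For any given $k_0$ we can compute a polynomial basis matrix $\mat C$ of $\Gamma_{k_0}$ for which $\mat G=z^{k_0}\mat C^{-1}$ is polynomial. Then $z^{k-k_0}\Gamma_{k_0}=\{v\in V_1:\mat Gv\in z^kV_1\}$. So \eqref{eq:gamma} gives the required formula, with any $\mat D$ whose columns generate $D$.

It remains to find such a $\mat D$ with algebraic entries. Equation \eqref{eq:gamma} with $D=\im\mat D$ says the following: for every nonzero $t\in\FF[[z]]$, the module $\im\mat D+t\Gamma_{k_0}$ is the least closed submodule containing $tz^{k_0}V_1$. Every submodule of $V_1$ is the image of a square matrix of fixed size. Hence this is a first-order condition on $\mat D$, with parameters in $\FF[z]$. By the Ax--Kochen--Ershov theorem it has an algebraic solution, and each candidate can be tested. A search over pairs $(k_0,\mat D)$ therefore succeeds.
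\end{proof}

Apply the lemma to $V$, $W$ and their transposes, and let $k_0$ be the largest of the four thresholds. Let $O\subseteq\FF[[z]]$ be generated over $\FF$ by $z$ and the entries of the four matrices $\mat D$. Normalize $O$, and invert an element that is a unit in $\FF[[z]]$ and vanishes at the other zeros of $z$. Then $O$ is the coordinate ring of a smooth affine curve, and $O/z^kO=O_k$. Put
\[
S=O\otimes_{\FF}O,\qquad S_k=S/(z^k,w^k)=O_k\otimes O_k,
\]
where $z$ and $w$ stand for $z\otimes1$ and $1\otimes z$. For a finitely generated $S$-module $Q$, let
\[
h_Q(k)=\dim_{\FF}Q/(z^k,w^k)Q.
\]

Call a family of subspaces of $O_k^a$, for $k\ge k_0$, \emph{uniform} if it is $\mat G(\ker\mat H)$ for fixed matrices $\mat G,\mat H$ over $O$. Define uniform families in $S_k^a$ in the same way. Sums, intersections, and images and preimages under fixed matrices preserve uniformity, since each just adjoins unknowns and linear equations.

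Give $O_k^a$ the nondegenerate form $\langle u,v\rangle=[z^{k-1}]\,u^{\mathrm T}v$. Orthogonal complements also preserve uniformity, because
\[
(\mat G\ker\mat H)^\perp=\{v:\mat G^{\mathrm T}v\in\im\mat H^{\mathrm T}\}.
\]
This form identifies the transpose of $V(k)$ with $V^{\mathrm T}(k)$. So Lemma~\ref{lem:uniform} shows that all four spaces $T_0,T_1,J_0,J_1$ for $V(k)$ are uniform, and likewise for $W(k)$.

Finally,
\[
\dim\mat G(\ker\mat H)=\dim\ker\mat H-\dim(\ker\mat H\cap\ker\mat G).
\]
By the rank--nullity theorem, the dimension of a uniform family over $S$ is therefore a computable integer combination of functions $h_Q(k)$. Note that $h_S(k)=k^2$ is one of these.

\subsection{Isomorphism as a count of dimensions}

Let $Y,Y'$ be finite-dimensional spaces, each with a list of operators $b_j$. Among the linear maps $Y\to Y'$, let $\Hom$ consist of those that commute with all $b_j$. Let $\Com$ consist of the sums $\sum_j(b_jf_j-f_jb_j)$ with arbitrary linear $f_j$. Put
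\[
\tau(Y,Y')=\dim(\Hom+\Com)-\dim\Com.
\]
The next lemma is a form of the classical trace criterion for the radical.

\begin{lemma}\label{lem:trace}
$Y\cong Y'$ if and only if $\tau(Y,Y)+\tau(Y',Y')-2\tau(Y,Y')=0$.
\end{lemma}

\begin{proof}
Under the pairing $(f,h)\mapsto\tr(hf)$, the space $\Com$ is the orthogonal complement of $\Hom(Y',Y)$. So $\tau(Y,Y')$ is the rank of this pairing on $\Hom(Y,Y')\times\Hom(Y',Y)$. This rank is additive in each argument over direct sums.

For nonisomorphic indecomposables every $hf$ is nilpotent, so the rank is $0$. For $Y=Y'$ indecomposable, $\End Y=\FF\oplus\rad\End Y$ and $\tr1\ne0$, so the rank is $1$. Hence $\tau(Y,Y')=\sum_im_im_i'$, where $m_i,m_i'$ are the multiplicities of the indecomposable summands. The expression in the lemma is $\sum_i(m_i-m_i')^2$.
\end{proof}

\begin{proposition}\label{prop:count}
One can compute two integer combinations of functions $h_Q$ such that, for $k\ge k_0$, condition \eqref{eq:goal} holds exactly when both vanish at $k$.
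\end{proposition}

\begin{proof}
If $E$ is uniform over $O$, then $E\otimes O_k$ is uniform over $S$ and has dimension $k\dim E$. So $k\,r(V(k))-k\,r(W(k))$ is one such combination.

For the other, write $V(k)_0\oplus V(k)_1=O_k^a$. Extend the $b_j$ by zero on the second summand, and add the projection onto the first summand to the list of operators. An isomorphism of presentations is then an isomorphism for this list. The core is $E/E_0$, where $E=J$ and $E_0=J\cap T$ are uniform and invariant. Write the core of $W(k)$ similarly as $E'/E_0'$, in $O_k^{a'}$.

Identify the $\FF$-linear maps $O_k^a\to O_k^{a'}$ with $O_k^a\otimes O_k^{a'}=S_k^{aa'}$, by letting $u\otimes u'$ send $v$ to $\langle u,v\rangle u'$. Composition on either side with a fixed matrix over $O$ becomes a fixed matrix over $S$. The maps that take $E$ into $E'$ form the uniform family $E^\perp\otimes O_k^{a'}+O_k^a\otimes E'$. In the same way,
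\[
\cL=\{f:fE\subseteq E',\ fE_0\subseteq E_0'\}\quad\text{and}\quad\cL_0=\{f:fE\subseteq E_0'\}
\]
are uniform. The quotient $\cL/\cL_0$ is the space of all linear maps between the cores. The preimages of $\Hom$ and $\Com$ in $\cL$ are
\[
\{f\in\cL:b_jf-fb_j\in\cL_0\text{ for all }j\}
\quad\text{and}\quad
\cL_0+\sum_j\{b_jf-fb_j:f\in\cL\}.
\]
Both are uniform. So $\tau(V(k)^\circ,W(k)^\circ)$ is an integer combination of functions $h_Q$. The same holds for the other two terms in Lemma~\ref{lem:trace}.
\end{proof}

\subsection{Computing the dimensions}

The oracle is used only in the next lemma. Bounds for the orders in question are known \cite{FH}, but we need their exact values.

\begin{lemma}\label{lem:order}
Let $u(k)$ be a linear recurrence sequence over $\FF(t)$. With a Skolem oracle one can compute $m$ and $k_1$ with the following property. On each residue class modulo $m$, for $k\ge k_1$, either $u(k)$ is always zero, or its order at $t=0$ is a computed affine function of $k$.
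\end{lemma}

\begin{proof}
After finitely many terms, $u(k)=\sum_ip_i(k)\lambda_i^k$ over a finite extension of $\FF(t)$. Embed this extension in $\FF((s))$, with $t=s^e$. Write $\lambda_i=\alpha_is^{a_i}(1+\varepsilon_i)$, where $\alpha_i\in\FF$ is nonzero and $\varepsilon_i\in s\FF[[s]]$. Pass to a residue class, reindex, and collect terms. We may then assume that the $\lambda_i$ are distinct, that the $p_i$ are nonzero, and that no $\alpha_i/\alpha_j$ is a root of unity other than $1$. If no terms remain, the sequence is zero.

Otherwise let $a=\min a_i$. The coefficients of $(1+\varepsilon_i)^k$ are polynomials in $k$. So the terms with $a_i=a$ add up to
\[
s^{ak}\sum_{\mu\ge\mu_0}c_\mu(k)s^\mu,
\]
where each $c_\mu$ is a computable exponential polynomial over $\FF$ with bases among the $\alpha_i$. They are not all zero, because the $\lambda_i$ are distinct. Find the first nonzero $c_\mu$. It is nondegenerate, so it has finitely many zeros. Ask the oracle about its successive shifts until one has no zero; this bounds them. The terms with $a_i>a$ have order at least $(a+1)k-C$ in $s$, for a computable $C$. Hence the order of $u(k)$ in $s$ is $ak+\mu$ beyond a computable point.
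\end{proof}

\begin{proposition}\label{prop:length}
Let $Q$ be a finitely generated $S$-module. With a Skolem oracle one can compute $m$, $k_1$, and polynomials that agree with $h_Q(k)$ on the residue classes modulo $m$ for $k\ge k_1$.
\end{proposition}

\begin{proof}
The ring $S$ is a regular domain of dimension two. Let $d$ be the rank of $Q$. Choose an injection $\psi\colon S^d\to Q$ with torsion cokernel $Q'$, and a nonzero $f\in(z,w)$ with $fQ'=0$. Put $Q''=(S/fS)^d$. The map $y\mapsto\psi^{-1}(fy)$ gives a commutative diagram with exact rows:
\[
\begin{array}{ccccccccc}
0&\to&S^d&\xrightarrow{\ \psi\ }&Q&\to&Q'&\to&0\\
&&\|&&\downarrow&&\downarrow\\
0&\to&S^d&\xrightarrow{\ f\ }&S^d&\to&Q''&\to&0.
\end{array}
\]
Tensor with $S_k$. The connecting map $\Tor_1(Q'',S_k)\to S_k^d$ of the lower row is injective. Therefore
\begin{equation}\label{eq:hQ}
h_Q(k)=dk^2+h_{Q'}(k)-\dim\im\bigl(\Tor_1(Q',S_k)\to\Tor_1(Q'',S_k)\bigr).
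\end{equation}

By Noether normalization, $S/fS$ is finite over $\FF[t]$ for some $t\in(z,w)$. Present $Q'$ and $Q''$ over $\FF[t]$, and lift the actions of $z$ and $w$ to matrices. The entries of their $k$th powers are recurrence sequences, by the Cayley--Hamilton theorem. For $P=Q'$ or $Q''$, both $P\otimes S_k$ and $\Tor_1(P,S_k)$ are homology modules of the Koszul complex
\[
P\xrightarrow{\ (w^k,\,-z^k)^{\mathrm T}\ }P^2\xrightarrow{\ (z^k,\,w^k)\ }P.
\]
They are killed by a power of $t$. So the last two terms of \eqref{eq:hQ} are lengths over the valuation ring $\FF[t]_{(t)}$. They are obtained by taking kernels, sums and quotients with matrices of fixed size whose entries are recurrence sequences.

This takes a bounded number of Smith form computations over $\FF[t]_{(t)}$. Each consists of a bounded number of steps in which an entry of least order is used as a pivot. Carry them out with $k$ as a symbol. Sums and products of recurrence sequences are recurrence sequences, so every entry met is a quotient of two such sequences. Whenever we must test for zero or compare orders, Lemma~\ref{lem:order} splits the large $k$ into finitely many residue classes, on each of which the answer is constant and known. After finitely many splittings the computation ends on every class. The required lengths are then sums of orders of pivots, and so are known affine functions of $k$.
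\end{proof}

We can now decide \eqref{eq:goal} for all $k$. By Propositions~\ref{prop:count} and~\ref{prop:length}, beyond a computed threshold it amounts to the vanishing of finitely many known polynomials. Each $k$ below the threshold is checked by linear algebra, using Lemma~\ref{lem:trace}. This proves one direction of Theorem~\ref{thm:skolem}.

\section{The Limits of Small Experiments}

We now reduce the Skolem problem to equivalence at every block size. Let $\mat C$ be an invertible rational $2d\times2d$ matrix, and let $U$ be a rational subspace of dimension $d$. Write $\mat C$ in blocks, in a basis whose first $d$ vectors span $U$. Put
\[
\mat Z_U(x)=\begin{bmatrix}x\mat C_{11}&x^2\mat C_{12}\\ \mat C_{21}&x\mat C_{22}\end{bmatrix},
\qquad
\nu_k(U)=\dim(U+\mat C^kU)-d.
\]
Thus $\nu_k(U)$ is the rank of the lower left block of $\mat C^k$.

\begin{lemma}\label{lem:jordan}
For two such subspaces $U,U'$, the matrices $\mat Z_U(X)$ and $\mat Z_{U'}(X)$ are similar for all $X$ of size at most $n$ if and only if $\nu_k(U)=\nu_k(U')$ for $1\le k\le n$.
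\end{lemma}

\begin{proof}
It suffices to consider Jordan blocks $X$. With $\mat\Delta=\diag(x\mat I_d,\mat I_d)$ we have
\[
\mat Z_U^k=x^k\mat\Delta\mat C^k\mat\Delta^{-1}.
\]
If $X$ is invertible, then $\mat Z_U(X)$ is similar to $\mat C\otimes X$, whatever $U$ is.

Let $X$ be a nilpotent Jordan block of size $j$. Then $\mat Z_U(X)^k=0$ for $k>j$. For $k=j$ only the lower left block survives, and the rank is $\nu_j(U)$. Now let $1\le k<j$. Both $x^{1-k}\mat Z_U^k$ and $x^{k+1}\mat Z_U^{-k}$ are polynomial in $x$. So the Smith exponents $e_i$ of $\mat Z_U^k$ lie between $k-1$ and $k+1\le j$. Their sum is $2dk$, by the determinant. Hence $\mat Z_U(X)^k$ has rank $\sum_i(j-e_i)=2d(j-k)$. The Jordan form of $\mat Z_U(X)$ therefore determines $\nu_j(U)$ and is determined by it.
\end{proof}

Let $u_m$ and $u'_m$, for $m\in\mathbb Z$, be rational recurrence sequences with nonzero characteristic roots. Taking a direct sum, write
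\[
u_m=a^{\mathrm T}\mat G^mb,\qquad u'_m=a'^{\mathrm T}\mat G^mb'
\]
with one invertible matrix $\mat G$. Append the block $\diag(1,2,1,2)$ to $\mat G$. Append $(1,1,0,0)$ to $a$ and $a'$, and $(0,0,1,1)$ to $b$ and $b'$. The sequences are unchanged. Now, for $m\ne0$, the vector $\mat G^mb$ is not parallel to $b$ and the row $a^{\mathrm T}\mat G^m$ is not parallel to $a^{\mathrm T}$; likewise for $a',b'$.

Let $d$ be the size of $\mat G$, and let $H=\ker a^{\mathrm T}$. On $\QQ^d\oplus\QQ^d$ define
\[
\mat C(y,y')=(\mat Gy',y),\qquad U=H\oplus\langle b\rangle,
\]
and define $U'$ from $a',b'$ in the same way. Since $\mat C^2=\diag(\mat G,\mat G)$, we have $\nu_{2m}(U)=\nu_{2m}(U')=2$ for $m\ge1$. For odd powers,
\[
U+\mat C^{2m+1}U=\bigl(H+\langle\mat G^{m+1}b\rangle\bigr)\oplus\bigl(\langle b\rangle+\mat G^mH\bigr).
\]
Consequently
\begin{equation}\label{eq:nu}
\nu_{2m+1}(U)=d-[u_{m+1}=0]-[u_{-m}=0]\qquad(m\ge0),
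\end{equation}
where a bracket is $1$ if its statement holds and $0$ otherwise. The indices $m+1$ and $-m$ run through all integers.

Monic pencils are unimodularly equivalent exactly when their constant terms are similar. Suppose that every zero of $u'$ is a zero of $u$. Then Lemma~\ref{lem:jordan} and \eqref{eq:nu} show that $z\mat I-\mat Z_U$ and $z\mat I-\mat Z_{U'}$ are equivalent at every block size if and only if $u$ and $u'$ have the same zeros.

\begin{proof}[End of the proof of Theorem~\ref{thm:skolem}]
It suffices to find all integer zeros of a nondegenerate rational sequence $u$. For $B=1,2,\dots$, let $u'_m=\prod(m-\mu)$, the product being over the zeros $\mu$ of $u$ with $|\mu|\le B$. Ask whether the two pencils just constructed are equivalent at every block size. Since $u$ has finitely many zeros, the answer is eventually yes. At that point all its zeros have been found.
\end{proof}

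\begin{corollary}
For every integer $\mu\ge1$ there are two $12\times12$ pencils $z\mat I-\mat Z(x)$, with rational coefficients and of degree at most two in $x$, that are equivalent at all block sizes below $2\mu-1$ but not at block size $2\mu-1$.
\end{corollary}

\begin{proof}
Take $u_m=m-\mu$ and $u'_m=1$. A single $2\times2$ Jordan block with eigenvalue $1$ represents both, so $d=6$. By \eqref{eq:nu}, the first difference between $\nu_k(U)$ and $\nu_k(U')$ is at $k=2\mu-1$.
\end{proof}

\section{Concluding Remarks}

The target determines how far experiments can be trusted. For the general matrix polynomial and a formula affine in its coefficients, the nonsingularity conditions met in \cite{CRS} are never needed for a pencil that is always a linearization. They come from pivoting on entries that contain blocks, and the deflation avoids this. For any untwisted target with algebraic coefficients, equivalence is decidable without an oracle, because Theorem~\ref{thm:universal} lets us search in parallel for cofactors and for a counterexample. For arbitrary targets, cofactors need not exist, and any computable bound on the block sizes that must be tested would solve the Skolem problem.

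The results have limits. The blocks are square, of a common size, and occur without inverses or transposes. A template has fixed dimensions, so we do not treat all grades at once. Theorem~\ref{thm:skolem} uses characteristic zero in the trace criterion and in Lemmas~\ref{lem:uniform} and~\ref{lem:order}, and its algorithm comes with no complexity bound. We also leave open whether the existence of universal cofactors is decidable for targets that are not untwisted.

\end{document}
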